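# Right large deviations of the top eigenvalue under $k$-wise uniform rotations: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The right large deviations of the top eigenvalue of a sum or product of randomly rotated matrices have been computed for Haar rotations. In this note we ask how far the Haar hypothesis can be weakened. Call a random orthogonal or unitary matrix *$k$-wise uniform* if it moves any $k$ vectors as a Haar matrix does. We assume that the spectrum is bounded, with left wall $w_-$ and right edge $c_+$, and that the Haar model satisfies a concentration and a convexity hypothesis. We check these for sums of deterministic matrices without outliers and for the product of two projections of rank $\rho N$, $\rho<1/2$. For odd $k\ge3$, we prove that every $k$-wise uniform rotation gives the Haar rate function beyond
$$x_k=c_++\frac{c_+-w_-}{k^2-1}.$$
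For the product of projections this threshold is optimal: we construct exactly $k$-wise uniform rotations whose tail is exponentially heavier at every point of $(c_+,\min(x_k,1))$. If $x_k<1$, they attain the worst possible rate just below $x_k$, which we compute. Near the edge, they replace the Tracy–Widom exponent $3/2$ by $2$.

## 1 Introduction

Rare fluctuations of the top eigenvalue of a random matrix govern the stability of large linear systems and the number of minima of random landscapes. For one invariant matrix of size $N$ they are described by a Coulomb gas. Pulling one eigenvalue out of the bulk costs an energy of order $N$, while pushing the bulk costs an energy of order $N^2$, see Refs. [1, 2]. Models with several matrices generally have no such gas, and the main tool is the tilt by a spherical integral [3, 4].

1. In Ref. [4], Guionnet and Maïda proved a large deviation principle for the top eigenvalue of $A+U^*BU$, with $A,B$ deterministic and $U$ Haar distributed.
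2. In Ref. [5], Mergny and Potters extended the method to ensembles with a wall, to products and to rectangular sums. They found explicit rate functions with up to three regimes.
3. Later works treat a deformed GOE matrix with an outlier [6], polynomials in Haar unitaries [7] and polynomials in Gaussian matrices [8].

In all these models the randomness is Haar or Gaussian, and the bulk is frozen at the exponential scale $N$. Yet the annealed computation of Ref. [5] needs only that $U$ sends each fixed unit vector to a uniform one. It is therefore natural to ask how many vectors, or replicas, must be moved uniformly for the rate function to be right. With finitely many replicas the bulk need not be frozen, and the existing arguments no longer apply.

We give two answers, for real and complex matrices and for odd $k\ge3$. Theorem 1 holds under hypotheses (H0)–(H2) of Sec. 2.2. It says that a $k$-wise uniform rotation never has an exponentially lighter tail than a Haar one, and has exactly the Haar rate for $x\ge x_k$. In particular, three replicas determine the rate function outside a window of length $(c_+-w_-)/8$. Theorem 2 concerns the product of two projections. It shows that $x_k$ cannot be lowered there, so that no fixed number of replicas determines the whole rate function.

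The tilt is that of Refs. [3–5]. The counterexample uses the duality familiar from $k$-wise independent bits [9, 10], and a determinantal computation of the kind used for inverse characteristic polynomials in Ref. [11]. The new point is that $k$ replicas make a deformation of the bulk pay a cost of order $N$, linear in the change of logarithmic potential, and that this cost can be attained.

Sec. 2 describes the models and the pushed Coulomb gas. Sec. 3 develops the tilting method with $k$ replicas, and Sec. 4 treats the product of projections. The technical parts of the construction are in Apps. A–C.

## 2 Reminder on the Haar model and the pushed Coulomb gas

### 2.1 Sums and products with $k$-wise uniform rotations

Let $\beta=1$ or $2$. Accordingly let $\mathbb K=\mathbb R$ or $\mathbb C$ and $\mathsf G_N=\mathsf O(N)$ or $\mathsf U(N)$. Put $n=\beta N/2$. A random $U\in\mathsf G_N$ is *$k$-wise uniform* if, for every $X\in\mathbb K^{N\times k}$, the law of $UX$ is the same as for a Haar matrix. We consider
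$$C=A+U^*BU,\qquad C=\sqrt A\,U^*BU\sqrt A,\qquad C=(A+VBU)^*(A+VBU).$$
The matrices $A,B$ are respectively Hermitian, positive semi-definite or rectangular, and are independent of the rotations. In the last case $U$ and $V$ are independent and both $k$-wise uniform.

We write $\mathbb P,\mathbb E$ for such a model and $\mathbb P_0,\mathbb E_0$ for its Haar version. In all three cases, for fixed vectors $\sigma_1,\dots,\sigma_k$,
$$(\sigma_a^*C\sigma_a)_{a\le k}\ \text{ has the same law under }\mathbb P\text{ and }\mathbb P_0.\tag{1}$$

### 2.2 Hypotheses on the Haar model

Let $\lambda_1$ be the top eigenvalue of $C$ and $\mu_N$ its empirical spectral measure. For a measure $\mu$, set $L_\mu(z)=\int\log|z-t|\,\mu(dt)$ and let $g_\mu$ be its Stieltjes transform. We assume the following.

* **(H0)** For all values of the rotations, the spectrum lies in $[w_--o(1),w_++o(1)]$, with finite walls $w_\pm$ and a deterministic $o(1)$.
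* **(H1)** There is a measure $\mu_C$, with right edge $c_+\in(w_-,w_+)$, such that $N^{-1}\log\mathbb P_0[\mu_N\notin\mathcal O]\to-\infty$ for each weak neighborhood $\mathcal O$ of $\mu_C$. We write $L=L_{\mu_C}$ and $g=g_{\mu_C}$.
* **(H2)** For $c_+<x<w_+$ we have $\mathbb P_0[\lambda_1\ge x]=e^{-nI(x)+o(N)}$, where $I$ is continuous on $[c_+,w_+)$ and $I(c_+)=0$. With $W=I+L$, the function $e^W$ is strictly convex on $(c_+,w_+)$.

The rate function of Ref. [5] is $\Psi_C=\beta I/2$.

*Example (sum of two deterministic matrices):* Let $A,B$ be deterministic and uniformly bounded, with limiting spectral measures $\mu_A,\mu_B$. Suppose that their top eigenvalues converge to the edges $\mathrm a_+,\mathrm b_+$, and that $c_+<w_+:=\mathrm a_++\mathrm b_+$. Put
$$J_\mu(y,\theta)=\inf_{z>y}\,[\theta z-1-\log\theta-L_\mu(z)],\tag{2}$$
and $F(\theta)=J_{\mu_A}(\mathrm a_+,\theta)+J_{\mu_B}(\mathrm b_+,\theta)$. Ref. [4, Lemmas 8 and 11, Corollary 5] gives (H1) and $g(c_+)\le\min(g_{\mu_A}(\mathrm a_+),g_{\mu_B}(\mathrm b_+))$. It also gives a large deviation principle whose good rate function is infinite below $c_+$ and otherwise equals
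$$I(x)=\sup_{\theta>0}\,[J_{\mu_C}(x,\theta)-F(\theta)].$$

The derivative $\partial_\theta J_\mu(y,\theta)$ is the R-transform of $\mu$ for $\theta\le g_\mu(y)$, and $y-1/\theta$ beyond. By additivity of the R-transform, the bracket vanishes for $\theta\le g(x)$ and is non-decreasing on $[g(x),g(c_+)]$. Also $g(c_+)<\infty$, since otherwise letting $\theta\to\infty$ in the R-transforms would give $c_+=w_+$. Hence
$$W(x)=\sup_{\theta\ge g(c_+)}[\theta x-1-\log\theta-F(\theta)].$$
This is finite for $x<w_+$, because $F(\theta)\ge\theta w_+-O(\log\theta)$. So $W$ is convex and continuous on $[c_+,w_+)$, with slopes at least $g(c_+)$. Thus $e^W$ is strictly convex, $I$ is non-decreasing, and $I(c_+)=\min I=0$. This proves (H2).

*Remark (other models):* For products, the formula of Ref. [5] reads $xW'(x)=1+\theta^*(x)$ with $\theta^*$ positive and increasing, which makes $e^W$ strictly convex. We do not rely on that derivation. For general products and rectangular sums, (H2) remains a hypothesis here. For projections it is proved in Sec. 4.1.

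### 2.3 The pushed Coulomb gas

For $b>w_-$, let $\tau_b(t)=\sqrt{(t-b)/(t-w_-)}$ if $t>b$, and $\tau_b(t)=0$ otherwise. The map $\zeta(z)=\sqrt{(z-b)/(z-w_-)}$ sends the complement of $[w_-,b]$ in the Riemann sphere onto the right half-plane. The Green function of this domain is therefore
$$G(z,t)=\log\left|\frac{\zeta(z)+\tau_b(t)}{\zeta(z)-\tau_b(t)}\right|\ge0 .$$
The harmonic measure $\omega_\infty$ is the arcsine law on $[w_-,b]$. The harmonic measure seen from $t>b$ is
$$\omega_t(du)=\frac{\sqrt{(t-w_-)(t-b)}}{t-u}\,\omega_\infty(du)\ \le\ \frac{\omega_\infty(du)}{\tau_b(t)}.\tag{3}$$
Their potentials are [12, Sec. II.4]
$$L_{\omega_t}(z)=\log|z-t|+G(z,t)-G(\infty,t),\qquad L_{\omega_\infty}(t)=\text{const}+G(\infty,t).\tag{4}$$

Let $\mu_b$ be obtained from $\mu_C$ by replacing the mass at each $t>b$ with $\omega_t$. We call it the gas pushed to $b$. By Eq. (4),
$$L_{\mu_b}=L+h_b-s_b,\qquad h_b(z)=\int G(z,t)\,\mu_C(dt),\qquad s_b=h_b(\infty).\tag{5}$$
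Explicitly, for $x>\max(b,c_+)$,
$$s_b=2\int\operatorname{artanh}\tau_b(t)\,\mu_C(dt),\qquad h_b(x)=2\int\operatorname{artanh}\frac{\tau_b(t)}{\tau_b(x)}\,\mu_C(dt).$$

For real $j>1$ and $x>c_+$, put $b_j(x)=x-(x-w_-)/j^2$, which is the solution of $\tau_b(x)=1/j$. With $b=b_j(x)$, define
$$D_j(x)=h_b(x)-js_b=2\int\big[\operatorname{artanh}(j\tau_b(t))-j\operatorname{artanh}\tau_b(t)\big]\,\mu_C(dt).\tag{6}$$
The integrand vanishes at $\tau_b=0$ and increases with $\tau_b$. So $D_j$ is non-negative and non-increasing in $x$. It vanishes exactly when $b_j(x)\ge c_+$, that is, when
$$j\ \ge\ \gamma(x):=\sqrt{\frac{x-w_-}{x-c_+}} .$$
For $j=k$ this condition reads $x\ge x_k$.

## 3 The tilting method with $k$ replicas

In this section $k\ge3$ is odd and (H0)–(H2) hold.

### 3.1 Notation

Let $\underline I(x)$ and $\overline I(x)$ be the lower and upper limits of $-n^{-1}\log\mathbb P[\lambda_1\ge x]$.

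We call $(\mu_N,\lambda_1)$ the *state* of $C$. Its limit points lie in the compact set of pairs $(\mu,y)$ with $y\le w_+$ and $\mu$ supported in $[w_-,y]$. Define
$$\mathcal J(\mu,y)=\sup_{\mathcal O}\ \liminf_{N\to\infty}\ -\tfrac1n\log\mathbb P[(\mu_N,\lambda_1)\in\mathcal O],$$
where $\mathcal O$ ranges over the neighborhoods of $(\mu,y)$. This function is lower semi-continuous, and by compactness it gives a large deviation upper bound on closed sets.

We use Markov's inequality in the following form. Suppose $T(C)\ge0$, that $\mathbb ET\le e^{na+o(N)}$, and that $T\ge e^{na'-o(N)}$ along every sequence of matrices whose states tend to $(\mu,y)$. Then $\mathcal J(\mu,y)\ge a'-a$.

### 3.2 Spherical integrals

Let $d\sigma$ be the uniform law on the unit sphere of $\mathbb K^N$. Gaussian integration in polar coordinates gives, for $z>\lambda_1$,
$$\det(z-C)^{-\beta/2}=\int(z-\sigma^*C\sigma)^{-n}\,d\sigma .\tag{7}$$
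This extends analytically to non-real $z$. Our tilting function is
$$Z_\alpha=\int\mathbf 1\{\sigma^*C\sigma\ge\alpha\}\,d\sigma .$$
Use one replica for $Z_\alpha$, and $(k-1)/2$ replicas for Eq. (7) at each of $z$ and $\bar z$. By Eq. (1), for non-real $z$,
$$\mathbb E\big[Z_\alpha\,e^{-n(k-1)L_{\mu_N}(z)}\big]=\mathbb E_0\big[Z_\alpha\,e^{-n(k-1)L_{\mu_N}(z)}\big].\tag{8}$$
The same holds with either factor removed. Set
$$Q_\mu(\alpha,y)=\sup_{z>\max(y,\alpha)}[L_\mu(z)-\log(z-\alpha)],\qquad Q=Q_{\mu_C}.$$

**Lemma 1.** *Along bounded matrices whose states tend to $(\mu,y)$, we have $\limsup n^{-1}\log Z_\alpha\le-Q_\mu(\alpha,y)$. If $\alpha<y$, then $n^{-1}\log Z_\alpha\to-Q_\mu(\alpha,y)$.*

*Proof.* Eq. (7) gives $Z_\alpha\le(z-\alpha)^ne^{-nL_{\mu_N}(z)}$ for $z>\max(\lambda_1,\alpha)$. This proves the first claim.

For the second, pass to a subsequence along which the bottom eigenvalue converges. By Ref. [13, Theorem 1.6], $n^{-1}\log\int e^{n\theta\sigma^*C\sigma}d\sigma$ has a limit which is differentiable on $\mathbb R$ and equals $J_\mu(y,\theta)$ for $\theta>0$. Exchanging two suprema shows that $\sup_{\theta>0}[\theta\alpha-J_\mu(y,\theta)]=Q_\mu(\alpha,y)$ for $\alpha<y$. This function of $\alpha$ is finite and convex, hence continuous. The Gärtner–Ellis theorem concludes. ∎

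### 3.3 The optimal tilt

**Lemma 2.** *For $x\in(c_+,w_+)$ there is $\alpha<x$ such that $y\mapsto I(y)+Q(\alpha,y)$ has its unique minimum on $[c_+,w_+]$ at $x$. Here $I(w_+)$ means the left limit.*

*Proof.* Take a supporting line of $e^W$ at $x$. As $I$ is non-decreasing, its slope is at least $g(x)e^{W(x)}$. Write it as $y\mapsto e^K(y-\alpha)$, so that $1/(x-\alpha)\ge g(x)$.

By Cauchy–Schwarz, $z-1/g(z)$ is non-increasing. Hence $g(z)\le1/(z-\alpha)$ for all $z\ge x$. It follows that $Q(\alpha,x)=L(x)-\log(x-\alpha)$ and $I(x)+Q(\alpha,x)=K$.

For $\max(\alpha,c_+)<y<w_+$ we have $I(y)+Q(\alpha,y)\ge W(y)-\log(y-\alpha)$. By strict convexity of $e^W$, the right side decreases strictly up to $x$ and increases strictly afterwards. Taking limits covers $y=w_+$, and also $y=c_+$ if $\alpha\le c_+$. If $\alpha>c_+$, then $Q(\alpha,y)=\infty$ for $y\le\alpha$. ∎

Fix $x$, $\alpha$ and $K$ as above. Lemmas 1 and 2, with (H1) and (H2), give $\mathbb E_0Z_\alpha=e^{-nK+o(N)}$. For the upper bound, cover the set of states by finitely many small neighborhoods. For the lower bound, restrict to $\{\lambda_1\ge x\}$ and use that $Q(\alpha,\cdot)$ is non-increasing.

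Under $\mathbb P_0$, (H1) allows us to replace $L_{\mu_N}(z)$ by $L(z)$. Eq. (8) therefore gives $\mathbb EZ_\alpha=e^{-nK+o(N)}$ and, for non-real $z$,
$$\mathbb E\,e^{n(k-1)(L-L_{\mu_N})(z)}=e^{o(N)},\qquad \mathbb E\big[Z_\alpha\,e^{n(k-1)(L-L_{\mu_N})(z)}\big]=e^{-nK+o(N)}.\tag{9}$$

### 3.4 The cost of deforming the bulk

Define
$$s(\mu)=\sup_{z\notin\mathbb R}\,[L(z)-L_\mu(z)]\ \in[0,\infty].$$
The function $L_\mu-L$ is harmonic off $[w_-,w_+]$ and vanishes at infinity. By the minimum principle, $s(\mu)=0$ only for $\mu=\mu_C$. Markov's inequality and Eq. (9) give
$$\mathcal J(\mu,y)\ge(k-1)s(\mu),\tag{10}$$
$$\mathcal J(\mu,y)\ge K-Q_\mu(\alpha,y)+(k-1)s(\mu)\qquad(y\ge x).\tag{11}$$
A deformation of the bulk thus costs $(k-1)s(\mu)$, but it can gain by increasing $Q_\mu$. The next lemma compares the two effects.

**Lemma 3.** *Let $\mu$ be a probability measure on $[w_-,y]$, let $z>\max(y,c_+)$ and let $j>1$. Then*
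$$L_\mu(z)-L(z)\le(j-1)s(\mu)+D_j(z).$$

*Proof.* Take $b=b_j(z)$. By Eq. (3), $\pi=j\omega_\infty-\omega_z$ is a positive measure of mass $j-1$. By Eq. (4) and the symmetry of $G$, for $w_-\le t<z$,
$$L_\pi(t)=\text{const}-\log(z-t)-\psi(t),\qquad\psi(t)=G(z,t)-jG(\infty,t).$$
Here $\psi\ge0$ is twice the bracket in Eq. (6). Integrating against $\mu-\mu_C$ gives
$$L_\mu(z)-L(z)=\int(L-L_\mu)\,d\pi-\int\psi\,d\mu+D_j(z).$$
Finally, $L-L_\mu\le s(\mu)$ holds $\pi$-almost everywhere, by monotone convergence of each potential from the upper half-plane. ∎

### 3.5 Expression for the rate function

**Theorem 1.** *Assume (H0)–(H2), and let the rotations be $k$-wise uniform with $k\ge3$ odd. Let $c_+<x<w_+$. If $x\ge x_k$, then*
$$\mathbb P[\lambda_1\ge x]=e^{-nI(x)+o(N)}.$$
*If $x<x_k$, then*
$$\max\Big\{I(x)-D_k(x),\ \frac{k-1}{\gamma(x)-1}\,I(x)\Big\}\ \le\ \underline I(x)\ \le\ \overline I(x)\ \le\ I(x).\tag{12}$$

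*Proof.* Let $y\ge x$. By Eq. (10) we may assume $s(\mu)<\infty$. Lemma 3 and the monotonicity of $D_j$ give $Q_\mu(\alpha,y)\le Q(\alpha,x)+(j-1)s(\mu)+D_j(x)$. So Eq. (11) yields, for every $j>1$,
$$\mathcal J(\mu,y)\ge I(x)+(k-j)s(\mu)-D_j(x).\tag{13}$$
The choice $j=k$ gives $\underline I(x)\ge I(x)-D_k(x)$, and $D_k(x)=0$ for $x\ge x_k$.

If $x<x_k$, take also $j=\gamma(x)>k$, for which $D_j(x)=0$. Add $k-1$ times Eq. (13) to $\gamma(x)-k$ times Eq. (10). This gives $(\gamma(x)-1)\mathcal J\ge(k-1)I(x)$, and hence the other lower bound.

It remains to prove $\overline I\le I$ on $(c_+,w_+)$. Let $\tilde{\mathbb P}$ have density $Z_\alpha/\mathbb EZ_\alpha$ with respect to $\mathbb P$, and define $\tilde{\mathcal J}$ from it. Eq. (9) gives $\tilde{\mathcal J}(\mu,y)\ge(k-1)s(\mu)$, which is positive for $\mu\ne\mu_C$. Eq. (13), used at points increasing to $y$ and with $j$ large, gives $\mathcal J(\mu_C,y)\ge I(y)$. By Lemmas 1 and 2,
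$$\tilde{\mathcal J}(\mu_C,y)\ge I(y)+Q(\alpha,y)-K>0\qquad(y\ne x).$$
So under $\tilde{\mathbb P}$ the state converges in probability to $(\mu_C,x)$.

Given $\delta>0$, Lemma 1 gives $Z_\alpha\le e^{-n(Q(\alpha,x)-\delta)}$ on every small enough neighborhood $\mathcal O$ of this point, for large $N$. Hence $\mathbb P[\mathcal O]\ge e^{-n(I(x)+\delta)-o(N)}$. Therefore $\overline I(x')\le I(x)$ for all $x'<x$, and we let $x$ decrease to $x'$. ∎

## 4 Large deviation for the product of two projections

Let $\Pi$ project on the first $p$ coordinates, with $p/N\to\rho\in(0,1/2)$. We now take
$$C=\Pi\,U^*\Pi U\,\Pi,\qquad w_-=0,\qquad w_+=1.$$

### 4.1 The Jacobi ensemble

Besides $N-p$ zeros, $C$ has $p$ eigenvalues, which we list in random order as $\boldsymbol\lambda\in[0,1]^p$. Under $\mathbb P_0$ their density is proportional to
$$|\Delta(\boldsymbol\lambda)|^\beta\prod_i\lambda_i^{\beta/2-1}(1-\lambda_i)^{\beta(N-2p+1)/2-1},$$
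where $\Delta$ is the Vandermonde determinant [14, Ch. 3]. The limiting measure is
$$\mu_C=(1-\rho)\delta_0+\nu,\qquad\nu(dt)=\frac{\sqrt{t(c-t)}}{2\pi t(1-t)}\,\mathbf 1_{[0,c]}\,dt,\qquad c=c_+=4\rho(1-\rho).$$
Hypothesis (H1) follows from concentration of the Haar measure [15, Sec. 4.4].

We have $g_\nu(z)=[(1-2\rho)z-\sqrt{z(z-c)}]/[2z(1-z)]$. So, for a suitable constant $\ell$, the function
$$I(t):=\ell-2L_\nu(t)-(1-2\rho)\log(1-t)$$
vanishes on $[0,c]$ and equals $\int_c^t\frac{\sqrt{u(u-c)}}{u(1-u)}\,du$ on $[c,1)$.

For a configuration $\mathbf y$ in $[0,1]$, let $\chi_{\mathbf y}(t)=\prod_i(t-y_i)$ and
$$v_{\mathbf y}(t)=e^{-n\ell}|\chi_{\mathbf y}(t)|^\beta(1-t)^{\beta(N-2p+1)/2-1}.$$
Given the other eigenvalues $\mathbf y$, one eigenvalue has density proportional to $v_{\mathbf y}(t)t^{\beta/2-1}$. If $N^{-1}\sum\delta_{y_i}\to\nu$, then for $0\le a<1$,
$$\int_a^1v_{\mathbf y}(t)\,t^{\beta/2-1}dt=e^{-nI(a)+o(N)}.\tag{14}$$
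For the upper bound, replace $|t-y_i|$ by $\max(|t-y_i|,\epsilon)$. For the lower bound, apply Jensen's inequality on $[a,a+\epsilon]$. Then let $\epsilon\to0$.

The probability $\mathbb P_0[\max\boldsymbol\lambda\ge x]$ is within a factor $p$ of the probability that a given eigenvalue exceeds $x$. By Eq. (14) and (H1), it equals $e^{-nI(x)+o(N)}$. Moreover,
$$xW'(x)=1-\rho+\frac{(1-2\rho)x+\sqrt{x(x-c)}}{2(1-x)}$$
is increasing and larger than $1$. Thus $(e^W)'=(e^W/x)\,xW'$ is strictly increasing, and (H2) holds.

### 4.2 The polynomials seen by $k$ replicas

Let $\Phi_{\boldsymbol\lambda}(u)=\prod_i(1-u\lambda_i)^{-\beta/2}$ and $d=N^4$. Let $\Lambda$ be the space of symmetric polynomials in $\boldsymbol\lambda$ spanned by the Taylor coefficients of order at most $d$ of
$$\Phi_{\boldsymbol\lambda}(u_1)\cdots\Phi_{\boldsymbol\lambda}(u_k).$$

Fix $0<b<c<x<1$ and let $\nu_b=\mu_b-(1-\rho)\delta_0$. Define $\boldsymbol\lambda'$ by $\nu_b([0,\lambda'_i])=\rho i/p$ for $1\le i<p$. The configuration $\boldsymbol\lambda^0=(x,\boldsymbol\lambda')$ has its bulk pushed to $b$ and one particle pulled to $x$.

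**Proposition 4.** *Let $k\ge1$ be odd. Uniformly over all $F\in\Lambda$ that are non-negative on $[0,1]^p$,*
$$F(\boldsymbol\lambda^0)\le\exp\Big(n\big[ks_b+(I(x)-h_b(x))_+\big]+o(N)\Big)\,\mathbb E_0F .$$

**Proposition 5.** *Let $\boldsymbol\lambda$ be a random element of $[0,1]^p$ with $\mathbb EF(\boldsymbol\lambda)=\mathbb E_0F$ for all $F\in\Lambda$. Then $\boldsymbol\lambda$ can be coupled with an exactly $k$-wise uniform $U$ so that $\lambda_1(C)-\max\boldsymbol\lambda\to0$ in probability.*

The proofs are in App. B and App. C.

### 4.3 Expression for the rate function

We set $x_1=\infty$.

**Theorem 2.** *Let $\beta\in\{1,2\}$ and $\rho\in(0,1/2)$, and let $k\ge1$ be odd. There is a sequence of $k$-wise uniform rotations for which the product of projections satisfies, for all $x\in(c,1)$,*
$$\overline I(x)\le\inf_{0<b<c}\big[ks_b+(I(x)-h_b(x))_+\big].\tag{15}$$
*For this sequence the following hold.*

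**(a)** *We have $\overline I(x)<I(x)$ whenever $c<x<\min(x_k,1)$.*

**(b)** *If $k\ge3$ and $x_k<1$, there is $\delta>0$ such that*
$$\underline I(x)=\overline I(x)=\begin{cases}I(x)-D_k(x)&\text{for }x_k-\delta\le x\le x_k,\\ I(x)&\text{for }x_k\le x<1.\end{cases}$$
*No $k$-wise uniform sequence has a smaller rate on this range. Moreover $D_k(x)\asymp(x_k-x)^3$ as $x\uparrow x_k$.*

**(c)** *There are $\epsilon_0,C_0>0$, depending only on $\rho$, such that for $k\ge3$ and $0<\epsilon<\min(\epsilon_0,x_k-c)$,*
$$C_0^{-1}k\epsilon^2\le\underline I(c+\epsilon)\le\overline I(c+\epsilon)\le C_0\,k\epsilon^2 ,$$
*whereas $I(c+\epsilon)\asymp\epsilon^{3/2}$.*

*Proof.* Fix $(x,b)$ and let $1/\eta$ be the factor in Proposition 4. The functional $F\mapsto\mathbb E_0F-\eta F(\boldsymbol\lambda^0)$ is positive on $\Lambda$, and $\Lambda$ contains the constants. By the M. Riesz extension theorem, it is represented by a positive measure on $[0,1]^p$. Adding $\eta\delta_{\boldsymbol\lambda^0}$ gives a probability law to which Proposition 5 applies. The resulting rotation satisfies $\mathbb P[\lambda_1\ge x']\ge\eta(1-o(1))$ for every $x'<x$, because the coupling error in App. C is bounded by a variable independent of $\boldsymbol\lambda$.

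Mixtures of $k$-wise uniform laws are $k$-wise uniform. Enumerate the rational pairs $(x,b)$ and mix the corresponding laws with weights $2^{-i}$. Eq. (15) follows by continuity in $x$ and $b$.

(a) As $b\uparrow c$, we have $h_b(x)\to0$ and $j:=1/\tau_b(x)\to\gamma(x)>k$. For $b$ near $c$, therefore, $ks_b<js_b\le h_b(x)<I(x)$. The bracket in Eq. (15) is then smaller than $I(x)$.

(b) Take $b=b_k(x)$, so that $c-b=(1-k^{-2})(x_k-x)$. For $x$ slightly below $x_k$ we have $h_b(x)<I(x)$, and the bracket equals $I(x)-D_k(x)$. Theorem 1 gives the matching bound and the range $x\ge x_k$. The integrand of Eq. (6) is of order $(t-b)^{3/2}$ and the density of $\nu$ is of order $(c-t)^{1/2}$. Hence $D_k(x)\asymp(c-b)^3$.

(c) The lower bound follows from Eq. (12), since $\gamma(c+\epsilon)\le\epsilon^{-1/2}$. For the upper bound, take $b=c-a\epsilon\ge c/2$ with $a\ge1$. Then $\tau_b(t)/\tau_b(c+\epsilon)\ge\sqrt{(t-b)/(2a\epsilon)}$ on $[b,c]$. So
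$$h_b(c+\epsilon)\ge C_1^{-1}(a\epsilon)^{3/2},\qquad s_b\le C_1(a\epsilon)^2,$$
with $C_1$ depending only on $\rho$. Choose $a=a(\rho)$ so large that $h_b(c+\epsilon)\ge I(c+\epsilon)$ for small $\epsilon$, and use Eq. (15). ∎

*Remark (interpretation of the new regime):* Pushing the bulk to $b$ increases its repulsion on a particle at $x$. For a Haar matrix the push costs an energy of order $N^2$ and is never worthwhile. With $k$ replicas the cost can be as low as $nks_b$, against a gain $nh_b(x)$. The gain wins for a small push exactly when $x<x_k$. By (b), the worst-case rate then has a third-order transition at $x_k$, where the Haar rate is analytic.

*Remark (one replica):* For $k=1$, the annealed spherical integrals of Ref. [5] are exactly the Haar ones. Nevertheless, by (a), the Haar rate fails at every $x\in(c,1)$.

*Example (sum of two projections):* The top eigenvalue of $\Pi+U^*\Pi U$ equals $1+\sqrt{\lambda_1(C)}$. So, for odd $k\ge3$ and $c<x<1$, the Haar rate of this sum at $1+\sqrt x$ holds for all $k$-wise uniform rotations if and only if $x\ge x_k$.

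## 5 Conclusion

Under (H0)–(H2) and for odd $k\ge3$, Haar invariance can be replaced by $k$-wise uniformity beyond $x_k$. The product of two projections shows that this threshold cannot be lowered in general.

Several questions remain open. For even $k\ge4$, our results only place the threshold of that example between $x_{k+1}$ and $x_{k-1}$. We have not found the worst-case rate on the whole window $(c_+,x_k)$, and we do not claim that $x_k$ is optimal for every pair $A,B$. Ensembles with unbounded spectrum are not covered.

## References

[1] D. S. Dean and S. N. Majumdar, Large deviations of extreme eigenvalues of random matrices, *Phys. Rev. Lett.* 97 (2006).

[2] S. N. Majumdar and G. Schehr, Top eigenvalue of a random matrix: large deviations and third order phase transition, *J. Stat. Mech.* (2014).

[3] A. Guionnet and J. Husson, Large deviations for the largest eigenvalue of Rademacher matrices, *Ann. Probab.* 48 (2020).

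[4] A. Guionnet and M. Maïda, Large deviations for the largest eigenvalue of the sum of two random matrices, *Electron. J. Probab.* 25 (2020). Numbering as in arXiv:1810.02538.

[5] P. Mergny and M. Potters, Right large deviation principle for the top eigenvalue of the sum or product of invariant random matrices, arXiv:2201.11836.

[6] J. Boursier and A. Guionnet, Large deviations for the extreme eigenvalues of a deformed GOE, arXiv:2408.09256.

[7] T. Austin, Annealed almost periodic entropy, preprint (2025).

[8] A. Guionnet, J. Husson and J. Reker, Large deviations for the largest eigenvalue of a polynomial in Gaussian matrices, arXiv:2610.25353.

[9] L. Bazzi, Polylogarithmic independence can fool DNF formulas, *SIAM J. Comput.* 38 (2009).

[10] I. Benjamini, O. Gurel-Gurevich and R. Peled, On $k$-wise independent distributions and Boolean functions, preprint (2012).

[11] J. Baik, P. Deift and E. Strahov, Products and ratios of characteristic polynomials of random Hermitian matrices, *J. Math. Phys.* 44 (2003).

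[12] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[13] A. Guionnet and M. Maïda, A Fourier view on the R-transform and related asymptotics of spherical integrals, *J. Funct. Anal.* 222 (2005). Numbering as in arXiv:math/0406121.

[14] P. J. Forrester, *Log-Gases and Random Matrices*, Princeton, 2010.

[15] G. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge, 2010.

[16] D. R. Wilhelmsen, A Markov inequality in several dimensions, *J. Approx. Theory* 11 (1974).

[17] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford, 1995.

[18] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford, 1994.

[19] H. Weyl, *The Classical Groups*, Princeton, 1939.

## A Regular configurations

Let $\mu$ be a finite measure on $[0,1]$ with a Hölder continuous distribution function. A sequence of configurations $\mathbf y$ of distinct points is *regular with limit $\mu$* if $N^{-1}\sum\delta_{y_i}\to\mu$ and
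$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\ \max_j\frac1N\sum_{i\ne j}\log_+\frac{\epsilon}{|y_i-y_j|}=0 .\tag{16}$$
Deleting boundedly many points preserves regularity. For a regular sequence,
$$\frac1N\log\frac{|\chi_{\mathbf y}(t)|}{\operatorname{dist}(t,\mathbf y)}\to L_\mu(t)\quad\text{uniformly on }[0,1].\tag{17}$$
Indeed, let $y_j$ be nearest to $t$. For $i\neq j$, apply to $u=t-y_i$ the decomposition
$$\log|u|=\log\max(|u|,\epsilon)-\log_+(\epsilon/|u|).\tag{18}$$
The first terms give $L_\mu(t)$ uniformly, as $N\to\infty$ and then $\epsilon\to0$. The second terms are negligible by Eq. (16), because $|t-y_i|\ge|y_j-y_i|/2$.

*The quantiles $\boldsymbol\lambda'$ are regular with limit $\nu_b$.* By Eq. (3), the density of $\nu_b$ is $O(1/\sqrt{t(b-t)})$. Hence $|\lambda_i'-\lambda'_j|\ge\text{const}\cdot(i-j)^2/N^2$, and the maximum in Eq. (16) is $O(\sqrt\epsilon)$.

*Typical Jacobi configurations are regular with limit $\nu$.* Let $\epsilon_N\to0$ slowly and put $c'=c+\epsilon_N$. Let $\mathcal G_N$ be the set of $\boldsymbol\lambda\in[0,c']^p$ such that $N^{-1}\sum\delta_{\lambda_i}$ is within $\epsilon_N$ of $\nu$ and, for all $j$,
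$$v_{\boldsymbol\lambda\setminus\lambda_j}(\lambda_j)\ge N^{-2}\int_0^1v_{\boldsymbol\lambda\setminus\lambda_j}(t)\,t^{\beta/2-1}dt .$$
Given the other points, this inequality fails with probability at most $2N^{-2}$. So $\mathbb P_0[\mathcal G_N]\to1$.

On $\mathcal G_N$, Eq. (14) and $I\ge0$ give $N^{-1}\sum_{i\ne j}\log|\lambda_j-\lambda_i|\ge L_\nu(\lambda_j)-o(1)$, uniformly in $j$. By Eq. (18), this implies Eq. (16). Thus every sequence taken from the sets $\mathcal G_N$ is regular, and the error terms are uniform over these sets.

## B Proof of Proposition 4

We use Markov's polynomial inequality [16]: on a convex body of width $\omega$, a polynomial $F$ of degree $d$ satisfies $\sup|\nabla F|\le4d^2\omega^{-1}\sup|F|$. Put $r=2k/\beta+1$. We may assume $\mathbb E_0F=1$.

### B.1 Freezing all but $r$ particles

Write $\boldsymbol\lambda=(\mathbf t,\mathbf y)$ with $\mathbf t\in[0,1]^r$. Choose $\mathbf y$ which is part of an element of $\mathcal G_N$ and satisfies $\mathbb E_0[F\mid\mathbf y]\le2$. We claim that
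$$\sup_{[0,c']^r}F(\cdot,\mathbf y)\le e^{o(N)},\qquad\sup_{[0,x]\times[0,c']^{r-1}}F(\cdot,\mathbf y)\le e^{nI(x)+o(N)}.\tag{19}$$

In either box, $F(\cdot,\mathbf y)$ exceeds half its supremum on a cube of side $\text{const}\cdot N^{-8}$. Remove the points having a coordinate within $N^{-10}$ of $\mathbf y$ or of another coordinate. At least half of the cube remains.

The conditional density of $\mathbf t$ is proportional to $|\Delta(\mathbf t)|^\beta\prod_j v_{\mathbf y}(t_j)t_j^{\beta/2-1}$. Its normalizing constant is at most $e^{o(N)}$ by Eq. (14). By Eq. (17), the density is thus at least $e^{-n\sum_j I(t_j)-o(N)}$ on the remaining set. Since $F\ge0$ and $I(c')\to0$, Eq. (19) follows.

### B.2 Two interpolation formulas

Let $f(z)=\int\varrho(dt)/(z-t)=O(z^{-k})$, where $\varrho$ is a finite signed measure on $[0,1]$. Then $\int t^{i-1}\varrho(dt)/(z-t)=z^{i-1}f(z)$ for $1\le i\le k$. The Cauchy determinant and the Andréief identity give
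$$\prod_{a=1}^kf(z_a)=\int\frac{m(d\mathbf t)}{\prod_{a,j\le k}(z_a-t_j)},\qquad m=\frac{(-1)^{k(k-1)/2}}{k!}\,\Delta(\mathbf t)^2\varrho^{\otimes k}.\tag{20}$$
We apply this to
$$f_1=\Big(\frac{\chi_{\mathbf y}}{\chi_{\boldsymbol\lambda'}}\Big)^{\beta/2},\qquad f_2(z)=f_1(z)\Big(\frac z{z-x}\Big)^{\beta/2}.$$
Both behave as $z^{-k}$ at infinity. They are analytic off $[0,c']$ and $[0,x]$ respectively. For $\beta=2$ their poles are simple, and the measures $\varrho_1,\varrho_2$ are given by the residues. For $\beta=1$ their singularities are integrable, and $\varrho_i(dt)=-\pi^{-1}\operatorname{Im}f_i(t+\mathrm i0)\,dt$.

By Eqs. (5) and (17),
$$|f_1(t)|\le e^{n(s_b-h_b(t))+o(N)}\operatorname{dist}(t,\boldsymbol\lambda')^{-\beta/2}.$$
The function $h_b$ is non-negative and decreases on $[c,\infty)$. Hence
$$|\varrho_2|([0,x])\le e^{ns_b+o(N)},\qquad|\varrho_2|((c',x])\le e^{n(s_b-h_b(x))+o(N)}.\tag{21}$$

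For $\mathbf t\in\mathbb R^k$, let $\hat{\mathbf t}\in\mathbb R^{r-1}$ repeat each coordinate $2/\beta$ times. With $u=1/z$ we have
$$z^kf_1=\frac{\Phi_{\boldsymbol\lambda'}}{\Phi_{\mathbf y}},\qquad z^kf_2=\frac{\Phi_{\boldsymbol\lambda^0}}{\Phi_{\mathbf y}},\qquad\frac{z^k}{\prod_j(z-t_j)}=\Phi_{\hat{\mathbf t}}.$$
So Eq. (20) becomes
$$\prod_a\frac{\Phi_{\boldsymbol\lambda^0}(u_a)}{\Phi_{\mathbf y}(u_a)}=\int\prod_a\Phi_{(x,\hat{\mathbf t})}(u_a)\,m_1(d\mathbf t)=\int\prod_a\Phi_{(0,\hat{\mathbf t})}(u_a)\,m_2(d\mathbf t).\tag{22}$$
In particular $F(\boldsymbol\lambda^0)=\int F(x,\hat{\mathbf t},\mathbf y)\,m_1(d\mathbf t)$.

The first representation has only one particle beyond $c'$. The second has the good bound (21). We combine them by passing to $k\times k$ corners.

### B.3 Corners

Let $P_\kappa$ be the zonal ($\beta=1$) or Schur ($\beta=2$) polynomials, and let $(a)_j$ be the rising factorial. We use three standard facts [17, Secs. VI.10 and VII.3; 18, Ch. XI].

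* By the Cauchy identity, the Taylor coefficients of order $j$ of $\prod_{a\le k}\Phi(u_a)$ span the same space as the $P_\kappa$ with $|\kappa|=j$ and at most $k$ parts.
* If $T$ is the $k\times k$ corner of a Haar-rotated matrix with spectrum $\mathbf t\in\mathbb R^r$, then $\mathbb EP_\kappa(T)=P_\kappa(\mathbf t)P_\kappa(1^k)/P_\kappa(1^r)$.
* $P_\kappa(1^r)$ equals $\prod_i((r-i+1)\beta/2)_{\kappa_i}$ times a factor independent of $r$.

Let $\xi$ be the law of the corner for the spectrum $(x,\hat{\mathbf t})$, integrated against $m_1$. The same signed measure is obtained from $(0,\hat{\mathbf t})$ and $m_2$. Indeed, both measures are conjugation invariant and compactly supported, and by Eq. (22) they agree on every $P_\kappa$.

By interlacing, the first description shows that $\xi$ is carried by the set $\mathcal T$ of matrices $0\le T\le x$ with at most one eigenvalue above $c'$. The second description and Eq. (21) give
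$$|\xi|(\mathcal T)\le e^{nks_b+o(N)},\qquad|\xi|\{\lambda_1(T)>c'\}\le e^{n(ks_b-h_b(x))+o(N)}.\tag{23}$$

Since $\Phi_{(\mathbf t,\mathbf y)}=\Phi_{\mathbf t}\Phi_{\mathbf y}$, we can write $F(\mathbf t,\mathbf y)=\sum c_\kappa P_\kappa(\mathbf t)$, where $|\kappa|\le d$ and $\kappa$ has at most $k$ parts. On $k\times k$ Hermitian matrices define
$$\varphi_0(T)=\sum c_\kappa P_\kappa(T),\qquad\varphi(T)=\sum c_\kappa\frac{P_\kappa(1^r)}{P_\kappa(1^k)}P_\kappa(T).$$
Then $F(\boldsymbol\lambda^0)=\int\varphi\,d\xi$. Also, $\varphi_0(T)$ is the value of $F(\cdot,\mathbf y)$ at the spectrum of $T$ completed by zeros, so Eq. (19) controls $\varphi_0$.

### B.4 Bounding $\varphi$

Since $k$ is odd, $q=(r-k)\beta/2$ is an integer. With $a_i=(k-i+1)\beta/2$,
$$\frac{P_\kappa(1^r)}{P_\kappa(1^k)}=\prod_{i=1}^k\frac{(\kappa_i+a_i)_q}{(a_i)_q}.$$
The polynomials in $T$ split into irreducible spaces $\mathcal P_\kappa\ni P_\kappa$ under $T\mapsto MTM^*$. For $f\in\mathcal P_\kappa$, the Cayley identity reads [18, Secs. VII.1 and XI.2]
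$$\det(\partial)\big[(\det T)^af\big]=\prod_{i=1}^k\Big(\kappa_i+a+\frac{(k-i)\beta}2\Big)(\det T)^{a-1}f .$$
Consequently $\varphi=\mathcal D\varphi_0/\prod_i(a_i)_q$, where
$$\mathcal D=(\det T)^{1-\beta/2}\det(\partial)^q(\det T)^{q-1+\beta/2}.$$
The differential operator $\mathcal D$ does not depend on $N$. It maps polynomials to polynomials, so its coefficients are polynomials.

Let $T\in\mathcal T$. If $T\le c'$, put $T'=c'\cdot\mathrm{Id}$. Otherwise let $T'\ge T$ have the eigenvectors of $T$ and eigenvalues $(x,c',\dots,c')$. The convex body $\{0\le S\le T'\}$ contains $T$ and has width bounded below. The spectra of its elements lie in the corresponding box of Eq. (19). Repeated use of Markov's polynomial inequality gives
$$|\varphi(T)|\le e^{o(N)}\ \text{ if }T\le c',\qquad|\varphi(T)|\le e^{nI(x)+o(N)}\ \text{ otherwise}.$$
With Eq. (23),
$$F(\boldsymbol\lambda^0)\le e^{nks_b+o(N)}+e^{n(ks_b-h_b(x)+I(x))+o(N)} .\qquad∎$$

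## C Proof of Proposition 5

### C.1 Matching moments up to degree $d$

Let $\mathsf H=\mathsf G_p\times\mathsf G_{N-p}$. Let $R(\boldsymbol\lambda)$ rotate each coordinate plane $(i,p+i)$, $i\le p$, by the angle $\arccos\sqrt{\lambda_i}$. Put $U_1=H_1R(\boldsymbol\lambda)H_2$, with $H_1,H_2$ Haar in $\mathsf H$, independent of each other and of $\boldsymbol\lambda$. The non-trivial spectrum of $\Pi U_1^*\Pi U_1\Pi$ is $\boldsymbol\lambda$.

We claim that, for every real polynomial $f$ of degree at most $d$ in the real coordinates of $\mathbb K^{N\times k}$,
$$e(X):=\mathbb Ef(U_1X)-\mathbb E_0f(UX)=0\quad\text{for all }X.\tag{24}$$
Both laws are bi-invariant under $\mathsf H$. So we may take $f$ to be $\mathsf H$-invariant, and $e$ is $\mathsf H$-invariant as well. By the first fundamental theorem of invariant theory [19], $f$ and $e$ are polynomials in $X^*X$ and $X^*\Pi X$. Hence $f(UX)$ is a polynomial of degree at most $d$ in $X^*X$ and $X^*U^*\Pi UX$.

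Let $X$ be standard Gaussian, and fix $U$ with associated spectrum $\boldsymbol\lambda$. For small Hermitian $k\times k$ matrices $S_0,S_1,S_2$, put $M_0=(1+S_0)^{-1}$ and $M_1=(1+S_0+S_1)^{-1}$. Gaussian integration and Sylvester's determinant identity give, up to factors independent of $\boldsymbol\lambda$,
$$\begin{aligned}\mathbb E_X\,e^{-\frac\beta2\operatorname{Tr}[S_0X^*X+S_1X^*\Pi X+S_2X^*U^*\Pi UX]}&\propto\prod_{i=1}^p\det\big(1+S_2[\lambda_iM_1+(1-\lambda_i)M_0]\big)^{-\beta/2}\\&\propto\prod_{a=1}^k\Phi_{\boldsymbol\lambda}(u_a).\end{aligned}$$
Here the $u_a$ are the eigenvalues of $(1+S_2M_0)^{-1}S_2(M_0-M_1)$. The part of degree $j$ in $\boldsymbol\lambda$ is $O(\|S_2\|^j)$. So all Taylor coefficients of order at most $d$ in $S_2$ belong to $\Lambda$.

It follows that $\mathbb E_X[e(X)f(UX)]$, as a function of $\boldsymbol\lambda$, lies in $\Lambda$. Its averages under the two laws therefore agree. Their difference is $\mathbb E_X[e(X)^2]$, and Eq. (24) follows.

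### C.2 From moments to exact uniformity

Let $V\in\mathsf G_N$ be independent of everything else, with Haar density $\vartheta(V)\propto(N+\operatorname{Re}\operatorname{Tr}V)^d$. Put $U=VU_1$. For an orthonormal $k$-frame $X$ and a bounded measurable $f$,
$$\mathbb E_Vf(VU_1X)=\int f(U'X)\,\vartheta(U'U_1^*)\,dU' .$$
This is a polynomial of degree at most $d$ in $U_1$, and it depends only on $Y=U_1X$.

Complete $X$ to an orthonormal basis $(X,X^\perp)$ and let $Y'=U_1X^\perp$. Average the polynomial over rotations of the columns of $Y'$. By the first fundamental theorem it becomes a polynomial in $Y$ and $Y'Y'^*=1-YY^*$, hence a polynomial of degree at most $d$ in $Y$. By Eq. (24), its expectation is the same as if $U_1$ were Haar. So $U$ is exactly $k$-wise uniform.

Finally, $\vartheta(V)\propto(1-\|V-1\|_{\mathrm{HS}}^2/4N)^d$, and a Hilbert–Schmidt ball of fixed radius $\delta$ has Haar measure at least $e^{-O(N^2\log N)}$. Since $d=N^4$,
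$$\mathbb P\big[\|V-1\|_{\mathrm{HS}}\ge2\delta\big]\le\exp\Big(-\frac{3\delta^2d}{4N}+O(N^2\log N)\Big)\to0 .$$
We conclude from $|\lambda_1(C)-\max\boldsymbol\lambda|\le2\|V-1\|$, a bound which is independent of $\boldsymbol\lambda$. ∎
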